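# Width of graphical weighted models

Claude

*Autonomous unpublished manuscript*

## Abstract

This work continues the study of *Graphical Weighted Models (GWM)* and of their directed version (see [2], and [15], [4], [1] for related tensor models). We ask how wide the graphs must be whose values determine a model of rank $d$. We show that, for all GWMs of rank $d$ and arity at most $k$ at once, any graph is a linear combination of graphs of carving width at most $6kd^2$. The order $d^2$ is optimal. For directed acyclic graphs, no bound of this kind exists, already in rank 4. Nevertheless, a directed model is determined by its values on the acyclic graphs of width $O(d^5)$.

## 1 Introduction

A GWM attaches a tensor to each symbol of an alphabet, and evaluates a labeled graph by contracting these tensors along the edges. A *Directed GWM (DGWM)* does the same for directed acyclic graphs (DAGs). Bailly [2] defines prefixes of every order $n$, which are pieces of graphs with $n$ open edges. His Hankel matrix only uses the order 1, and his algorithm assumes that this matrix sees the whole state space: the model has to be *simple*.

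We ask which orders are needed without this assumption. Say that a graph has *width* at most $w$ if it can be assembled, two pieces at a time, from pieces of order at most $w$. For a fixed alphabet, we prove the following.

- The value of a rank-$d$ GWM on any graph is given by a universal linear formula in its values on graphs of width $O(d^2)$ (Proposition 1).
- With two symbols of arity 3, the order $d^2$ is optimal (Proposition 2). It is also the exact order needed to identify a mixture of rank-$d$ models (Proposition 3).
- If only DAGs may be used, no width is enough for such formulas (Proposition 4).
- Still, two DGWMs of rank at most $d$ which agree on the DAGs of width $O(d^5)$ agree on all DAGs (Proposition 5).

The values on *all* graphs determine a tensor model up to orbit closure [15], [4]. The closest quantitative results bound the number of vertices. In the setting of [1], Derksen's bound [5] shows that $e^{\tilde O(d^2)}$ vertices suffice. Since $e^{\Omega(d)}$ vertices can be necessary [1], [6], bounding the width by the size cannot give a polynomial. We know of no published polynomial bound on the width.

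Proposition 1 is a non-commutative relative of vector balancing results such as [10]. Its proof combines two known ideas: averaging over signs produces a product of cosines, as in [11], and a subsolution of the Laplacian detects low frequencies, as in [17], [8]. Proposition 4 uses the weak multiplier of Petri net theory [12]. Proposition 5 replaces edges by zigzags, a device also found in [7], [14]. Here the zigzag has to be built from an arbitrary model, with small width.

Section 2 fixes the notation and Section 3 proves a bisection lemma. Section 4 treats GWMs, and Section 5 treats DGWMs. Section 6 lists what remains open. One computation is left to the appendix.

## 2 Preliminaries

The alphabet $\mathcal F$ is finite, and each symbol has between $1$ and $k$ numbered ports. We write $E=\mathbb C^d$, with its standard basis $(e_i)$ and its standard bilinear form.

### 2.1 Graphs and models

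**Definition 1.** An *incomplete graph (I-graph) of order $n$* consists of vertices labeled by $\mathcal F$, of $n$ numbered *terminals* with one port each, and of a perfect matching of all the ports, whose pairs are the *edges*. A *graph* is an I-graph of order 0.

Loops, multiple edges and disconnected graphs are allowed. The graphs of [2] have no loops, and we return to this point after Proposition 5.

For a perfect matching $g$ of a set of ports, let $\delta_g\in E^{\otimes\text{ports}}$ be the product, over the edges, of the tensors $\sum_i e_i\otimes e_i$. Gluing I-graphs along terminals amounts to contracting these tensors. A closed circle without vertices gives a factor $d$.

**Definition 2.** A *GWM* $A$ of rank $d$ assigns a tensor of $E^{\otimes m}$ to each symbol of arity $m$. The *value* $r_A(g)\in E^{\otimes n}$ of an I-graph of order $n$ is the contraction of $\delta_g$ with the tensors of its vertices.

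In the directed case, each port is an input or an output, and each edge goes from an output to an input. A *DGWM* has a factor $E$ for each output and $E^*$ for each input. We allow complex entries. A *digraph* may have directed cycles, and a DAG has none.

### 2.2 Width

**Definition 3.** The *boundary* of a set $C$ of vertices is the number of ports of $C$ not matched inside $C$. A *hierarchy* is obtained by splitting the vertex set into two nonempty parts, and so on recursively down to singletons. All the sets which appear are its *clusters*. It is *balanced* if the two parts always differ in size by at most one.

The *width* of an I-graph is the least $w$ such that, in some hierarchy, all clusters have boundary at most $w$. The *cutwidth* is defined in the same way, with the initial segments of a linear order of the vertices.

The width is the carving width of [16]. For bounded arity, it is within constant factors of the treewidth [3]. It is at most the maximum of $k$ and the cutwidth.

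**Example 1.** A sequence has width at most 2, and a tree has width at most $k$. A cubic expander on $n$ vertices has width $\Theta(n)$.

### 2.3 Classical facts

Let $O(d)$ be the real orthogonal group, and let $J_{ab}=e_ae_b^T-e_be_a^T$ for $a<b$. The *Casimir operator* of a representation is $-\sum_{a<b}J_{ab}^2$. The first two facts are standard (see [9]), and the third is from [5].

**(F1)** The $O(d)$-invariant tensors of $E^{\otimes m}$ are spanned by the $\delta_g$. Hence the invariant polynomials in the entries of a GWM are spanned by the functions $A\mapsto r_A(g)$. The same holds for $GL_d$, DGWMs and digraphs.

**(F2)** Each irreducible representation of $O(d)$ is indexed by a partition $\lambda$ with at most $d$ parts. It is a summand of $E^{\otimes|\lambda|}$, and its Casimir eigenvalue is $\sum_i\lambda_i(\lambda_i+d-2i)$.

**(F3)** Let a reductive group of dimension $m$ be defined in $\mathbb C^t$ by equations of degree at most $H$. Let it act with finite kernel on a space of dimension $s$, by matrices whose entries have degree at most $a$. Then the invariant ring is generated in degree at most $\max\{2,\frac38s(H^{t-m}a^m)^2\}$.

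## 3 Bisection

Let $B$ be the open set of the $\gamma\in O(d)$ which move every nonzero real vector by an angle less than $\pi/(4k)$. Let
$$\mu=4k^2d^3,\qquad \Delta\varphi(\gamma)=\sum_{a<b}\frac{d^2}{dt^2}\Big|_{t=0}\varphi(e^{tJ_{ab}}\gamma).$$

**Lemma 1.** *There is a $C^2$ function $\varphi$ on $O(d)$, positive on $B$ and zero elsewhere, such that $\Delta\varphi+\mu\varphi\ge0$.*

The function is explicit, and is given in the appendix.

**Definition 4.** Let $X$ be a finite set of nodes, each with at most $k$ ports, partitioned into *blocks* of size one or two. A set $S\subseteq X$ is *fair* if it contains exactly one node of each block of size two. A perfect matching of the ports is *thin* if, for some fair $S$, at most $3kd^2$ of its edges join $S$ to $X\setminus S$.

**Lemma 2.** *The tensors $\delta_h$, for $h$ thin, span all the $O(d)$-invariant tensors on the ports of $X$.*

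*Proof.* We use the standard Hermitian product. Suppose that an invariant tensor $\psi\ne0$ is orthogonal to all the thin $\delta_h$. For $S\subseteq X$, let $H_S$ be the tensor product of the factors at the ports of $S$. Let $\gamma_S$ be the action of $\gamma$ on these factors only, and let $C_S$ be the Casimir operator of this action.

*Step 1: for $S$ fair, $\psi$ lies in the sum of the eigenspaces of $C_S$ with eigenvalue greater than $\mu$.*

Chebyshev's sum inequality gives $\sum_{i=1}^d\lambda_i(d+1-2i)\ge0$. So the eigenvalue in (F2) is at least $|\lambda|^2/d-|\lambda|$. If it is at most $\mu$, then $|\lambda|\le d+2kd^2\le3kd^2$.

Take such a $\lambda$, and let $\Pi_\lambda$ be its isotypic projector in $H_S$. View $\psi$ as an equivariant map $\Psi:H_{X\setminus S}\to H_S$. By (F2), $\Psi^*\Pi_\lambda$ is a sum of composites of equivariant maps $H_S\to E^{\otimes|\lambda|}\to H_{X\setminus S}$. By (F1) applied to both factors, it is a combination of matchings with at most $|\lambda|$ edges between $S$ and $X\setminus S$. These are thin, so
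$$\|\Pi_\lambda\Psi\|^2=\operatorname{tr}(\Psi^*\Pi_\lambda\Psi)=0.$$

*Step 2: a positive kernel.* Let $S$ be a uniformly random fair set. We claim that
$$\kappa(\gamma,\gamma'):=\mathbb E_S\langle\gamma_S\psi,\gamma'_S\psi\rangle>0\qquad\text{for all }\gamma,\gamma'\in B.$$

The matrix $\gamma^{-1}\gamma'$ moves every vector by an angle less than $\pi/(2k)$. So it equals $e^{2Y}$, with $Y$ real, skew-symmetric, and of operator norm less than $\pi/(4k)$. Let $Y_x$ be the sum of the actions of $Y$ on the ports of the node $x$. Put $\varepsilon_x=1$ on $S$ and $\varepsilon_x=-1$ elsewhere. Since $\psi$ is fixed by $e^{-Y}$ acting on all the ports,
$$(e^{2Y})_S\,\psi=\exp\Big(\sum_x\varepsilon_xY_x\Big)\psi.$$

For a block $b$, put $Y_b=Y_x$ if $b=\{x\}$, and $Y_b=Y_x-Y_y$ if $b=\{x,y\}$. The exponent is $\sum_b\pm Y_b$, with independent uniform signs, and the $Y_b$ commute. Hence
$$\kappa(\gamma,\gamma')=\Big\langle\psi,\prod_b\cosh(Y_b)\,\psi\Big\rangle.$$
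Each $Y_b$ is skew-Hermitian with norm less than $\pi/2$. So the commuting operators $\cosh(Y_b)$ are positive definite, and the claim follows.

*Step 3.* Let $\psi_S=\int\varphi(\gamma)\gamma_S\psi\,d\gamma$, for the Haar measure. Invariance of this measure gives $C_S\psi_S=-\int\Delta\varphi(\gamma)\gamma_S\psi\,d\gamma$. Both $\varphi$ and $\Delta\varphi$ vanish outside $B$. By Lemma 1 and Step 2,
$$\mathbb E_S\|\psi_S\|^2=\iint\varphi(\gamma)\varphi(\gamma')\kappa(\gamma,\gamma')>0,$$
$$\mathbb E_S\langle\psi_S,(\mu-C_S)\psi_S\rangle=\iint\varphi(\gamma)\,(\mu\varphi+\Delta\varphi)(\gamma')\,\kappa(\gamma,\gamma')\ge0.$$

The operators $\gamma_S$ commute with $C_S$. By Step 1, $\langle\psi_S,(\mu-C_S)\psi_S\rangle$ is thus negative whenever $\psi_S\neq0$. This contradicts the two inequalities. □

## 4 Width of a Graphical Weighted Model

### 4.1 Upper bound

**Proposition 1.** *Let $W\ge6kd^2$ be an integer, and let $g$ be an I-graph of order at most $W$. There are scalars $c_h$ such that*
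$$r_A(g)=\sum_hc_h\,r_A(h)\qquad\text{for every GWM }A\text{ of rank }d.$$
*Here each $h$ has the same labeled vertices and terminals as $g$, and has a balanced hierarchy whose clusters have boundary at most $W$.*

*The same holds for directed I-graphs, cycles allowed, and DGWMs, if $W\ge24kd^2$.*

*Proof.* We prove $\delta_g=\sum c_h\delta_h$ by induction on the number of vertices. With at most one vertex, take $h=g$.

Otherwise, take the vertices and the terminals as nodes. Pair the vertices among themselves, and the terminals among themselves, leaving at most one of each kind alone. By Lemma 2 one may assume that $g$ is thin, for a fair set $S$.

Cut the edges between $S$ and its complement. This gives two I-graphs, each with half of the vertices up to rounding. Their orders are at most
$$\lceil W/2\rceil+3kd^2\le W.$$
Expand both by induction and glue the terms back. Ports matched inside a cluster stay matched, so no boundary increases. The set of all vertices has boundary at most the order of $g$. This proves the undirected statement.

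For the directed one, identify $\mathbb C^{2d}$ with $E\oplus E^*$, equipped with the symmetric form given by duality. Take the identity in rank $2d$, and project each port onto $E$ or $E^*$ according to its direction. A matching which joins two inputs or two outputs is sent to zero. The others are sent to their directed contraction tensors. □

In particular, in the Hankel matrix of any order $n\le 6kd^2$ of a GWM, the rows indexed by I-graphs of width at most $6kd^2$ span all the rows.

### 4.2 Lower bound

In this subsection, $\mathcal F=\{a,b\}$, with both symbols of arity 3.

**Lemma 3.** *There is a constant $K$ with the following property. For integers $1\le q\le n$, there are at most $K^n(3n)^{n/2}q^{-n/4}$ isomorphism classes of graphs with $n$ vertices and width at most $n/(8q)$.*

*Proof.* Take such a graph $g$, with a hierarchy attaining its width. We first find a set $D$ of at most $n/4$ edges such that the components of $g-D$ have at most $n/q$ vertices.

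While more than $n/q$ vertices are unmarked, choose a minimal cluster with more than $n/q$ unmarked vertices. It is not a singleton. Add to $D$ the edges leaving either of its two parts, and mark its vertices. There are at most $q$ rounds, so $|D|\le n/4$. The vertices of a component of $g-D$ are either never marked, or first marked in the same round and in the same part. So there are at most $n/q$ of them.

Extend a spanning forest of $g-D$ to a spanning forest $\Phi$ of $g$. Each component of $g$ is cubic, so it has an edge outside $\Phi$. Call one such edge per component *special*. Exactly $n/2$ other edges lie outside $\Phi$.

Record $\Phi$ with its labels and port numbers, and record which of its edges are in $D$. For each port not used by $\Phi$, record whether its edge is special, non-special in $D$, or neither. This is a forest with bounded decorations, so there are at most $K^n$ records up to isomorphism.

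The record determines the special edges, since each tree has exactly two special ports. For the other edges, repeatedly give the partner of the first unmatched port. There are at most $3n$ choices for an edge of $D$. There are at most $3n/q$ otherwise, because the partner is in the same component of $\Phi-D$. The second case occurs at least $n/4$ times. □

**Proposition 2.** *There is $c>0$ such that, for all large $d$, some graph $g$ with $2d^2$ vertices has the following property. As a function of the rank-$d$ model $A$, the value $r_A(g)$ is not a polynomial in the values of graphs of width at most $cd^2$.*

*Proof.* Put $N=d^2$ and $n=2N$. Let $\mathcal I$ be the span of the functions $A\mapsto r_A(g)$, for the graphs with $N$ vertices of each label. Decompose $U=\operatorname{Sym}^N(E^{\otimes3})$ into irreducible representations $V_\lambda$ of $O(d)$, with multiplicities $m_\lambda$. As $U$ is self-dual, (F1) gives $\dim\mathcal I=\sum m_\lambda^2$.

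The matrices by which $O(d)$ acts on $U$ span an algebra of dimension $\sum_{m_\lambda>0}(\dim V_\lambda)^2$. Their entries are forms of degree $3N$ in $N$ variables, so this dimension is at most $\binom{4N-1}{3N}\le16^N$. Also $\dim U\ge d^{3N}/N!\ge d^N$. By the Cauchy–Schwarz inequality,
$$\dim\mathcal I\ge\frac{(\dim U)^2}{16^N}\ge\Big(\frac n{32}\Big)^{n/2}.$$

Fix an integer $q>96^2K^4$ and let $c=1/(4q)$. For $n\ge q$, Lemma 3 shows that the graphs with $n$ vertices and width at most $cd^2$ are too few to span $\mathcal I$.

Graphs with other label counts do not help, by homogeneity in each symbol. Products do not help either: a product of values is the value of a disjoint union, and disjoint unions preserve a bound on the width. □

### 4.3 Identification

A *mixture* of rank $d$ is a function $g\mapsto\int r_A(g)\,d\nu(A)$, where $\nu$ is a compactly supported probability measure on the GWMs of rank $d$.

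**Proposition 3.**

1. *Two GWMs of rank $d$, or two mixtures of rank $d$, which agree on the graphs of width at most $6kd^2$ agree on all graphs.*
2. *With $\mathcal F$ and $c$ as in Proposition 2 and $d$ large, two distinct mixtures of rank $d$ agree on all graphs of width at most $cd^2$.*
3. *For single models over a fixed alphabet of arity 3, directed or not, width $\Omega(d)$ can be necessary.*

*Proof.* Claim 1 follows from Proposition 1.

For claim 2, take $g$ and $N$ from the proof of Proposition 2. Evaluations span the dual of $\mathcal I$. So some $\Lambda=\sum_{j=1}^mc_jr_{A_j}$ is nonzero on $g$, and vanishes on the graphs of width at most $cd^2$ with label counts $(N,N)$. Rescaling the tensor of $a$ in $A_j$, one may assume $c_j=1$.

Draw $j$ uniformly. Independently, draw $(z,z')$ on the unit torus with density $1\pm\operatorname{Re}((zz')^N)$, and multiply the two tensors of $A_j$ by $z$ and $z'$. The two signs give two mixtures. Their difference is $\Lambda/m$ on the graphs with label counts $(N,N)$, and zero on the others.

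For claim 3, take a cubic graph $G$ on $n$ vertices with edge expansion at least a constant $\epsilon>0$ (see [13]). Orient it acyclically and number its ports. Index a basis of $E$ by its edges, so that $d=3n/2$. Take one symbol for each in-degree. Its tensor is the sum, over the vertices of that in-degree, of the product of the basis vectors or covectors of the three incident edges.

The value of a digraph $h$ is then the number of port-preserving coverings $h\to G$. It is nonzero for $h=G$. Any hierarchy of a nonempty cover has a cluster $C$ with $n/4<|C|\le n/2$. Let $f(v)$ count the vertices of $C$ above $v$. Applying expansion to the sets $\{f\ge j\}$, the boundary of $C$ is at least
$$\sum_{uv\in G}|f(u)-f(v)|\ge\epsilon\sum_{j\ge1}|\{f\ge j\}|=\epsilon|C|.$$
So this model agrees with the zero model up to width $\epsilon n/4$. Passing to $E\oplus E^*$ gives an undirected example. □

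## 5 Directed Graphical Weighted Models

Proposition 1 may rewrite a DAG into digraphs with cycles. We now allow DAGs only, as in [2].

### 5.1 Linear identities

**Proposition 4.** *There is an alphabet of arity at most 4 such that, for every $w$, some DAG $g$ has the following property. As a function of the rank-4 DGWM $A$, the value $r_A(g)$ is not a polynomial in the values of DAGs of width at most $w$.*

*Proof.* Take two *control* colours $p,q$ and two *data* colours $x,y$. The symbols, with the colours of their inputs and outputs, are
$$s:\emptyset\to p,\quad t:p\to\emptyset,\quad u:p\to q,\quad v:q\to p,$$
$$i:\emptyset\to x,\quad o:x\to\emptyset,\quad a:(p,x)\to(p,y),\quad b:(q,y)\to(q,x).$$
Let $A$ give each symbol the product of the basis vectors or covectors of its colours. Then $r_A(h)$ is 1 if every edge of $h$ joins ports of the same colour, and 0 otherwise.

Let $n>w$ be a positive even integer. Prescribe one $s$ and one $t$, $n/2$ each of $u$ and $v$, $n$ each of $i$ and $o$, and $n^2/2$ each of $a$ and $b$. There is a DAG $g$ with these counts and $r_A(g)=1$: it moves $n$ tokens from $x$ to $y$ and back, $n/2$ times. By homogeneity and closure under disjoint unions, it is enough to show that any DAG $h$ with these counts and $r_A(h)=1$ has width at least $n$.

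As $h$ is acyclic, its control edges form a single path from $s$ to $t$. The vertices $u,v$ cut this path into $n+1$ *phases*. The data edges form $n$ paths from $i$ to $o$, each reading a word of $(ab)^*$. By acyclicity, a data path visits phases in strictly increasing order. It misses the last phase, which contains no $b$.

There are $n^2$ vertices labeled $a$ or $b$, which we call *moves*. So each data path meets each of the first $n$ phases in exactly one move. Call these $2n$ edge-disjoint paths *lines*.

Any hierarchy has a cluster containing between $n^2/3$ and $2n^2/3$ moves. A line with moves on both sides of it is *split*, and contributes an edge to its boundary. Suppose that fewer than $n$ lines are split. Then there are unsplit lines of both kinds. Since lines of different kinds meet, all unsplit lines have their moves on the same side. Each move on the other side is then the intersection of two split lines. This leaves fewer than $n^2/4$ moves on that side, a contradiction. □

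### 5.2 Identification

In this subsection, the constants in $O(\cdot)$ depend only on $\mathcal F$.

**Proposition 5.** *There is $w=O(d^5)$ such that two DGWMs of rank at most $d$ which agree on the DAGs of width at most $w$ agree on all DAGs.*

A GWM is a DGWM over the alphabet of all the orientations of its symbols. So the same bound holds for GWMs when only graphs without loops are used.

The proof builds the identity matrix from narrow acyclic pieces in which the output does not come after the input. Placing such a piece on every edge turns a digraph into a DAG.

**Definition 5.** A *link* is a directed I-graph with one input terminal and one output terminal, not matched together. Its value is a $d\times d$ matrix.

The *depth* of an edge is the supremum of the numbers of vertices of the directed walks ending at its tail. It is infinite if the edge can be reached from an input terminal. A link is *$j$-early* if its output edge has depth at most $j$, and *early* if this holds for some $j$. It is *late* if it becomes early when all edges are reversed. A *relay* is an acyclic link with no directed path from its input to its output.

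A DGWM is *minimal* if no DGWM of smaller rank has the same values on all DAGs.

**Lemma 4.** *There is $c_0=O(d^4)$ such that, for any DGWM of rank $d$, the value of any directed I-graph of order at most $k$ is a combination of values of directed I-graphs of cutwidth at most $c_0$.*

*Proof.* Regard the terminals as the ports of a new symbol $z$. The value becomes a $GL_d$-invariant polynomial which is linear in $z$.

Apply (F3) to $GL_d=\{(\gamma,\gamma'):\gamma\gamma'=I\}$, with $t=2d^2$, $m=d^2$, $H=2$ and $a=k$. A summand $E$ can be added to make the action faithful, and then set to zero. One obtains generators of degree at most $\beta=2^{O(d^2)}$, which can be taken homogeneous in $z$.

An invariant which is linear in $z$ is a sum of generators linear in $z$, multiplied by invariants without $z$. For the given model these multipliers are scalars. By (F1), I-graphs with at most $\beta$ vertices therefore suffice.

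Now apply Proposition 1, and order the leaves of the balanced hierarchy from left to right. An initial segment is a union of at most $1+\log_2\beta$ clusters. So $c_0=24kd^2(1+\lceil\log_2\beta\rceil)$ is enough. □

**Lemma 5.** *For a minimal DGWM of rank $d\ge1$, the identity $I$ is a combination of values of links which are early, late, and of cutwidth $O(d^4)$.*

*Proof.* Let $\mathcal E$ be the matrix algebra spanned by $I$ and the values of all links. Its radical is $\mathcal N=\{x\in\mathcal E:\operatorname{tr}(x\mathcal E)=0\}$. Let $S_j$ be the span of the values of the $j$-early links, so that $S_0=0$. It is a right ideal, since a $j$-early link stays so when another link is placed before it. Let $S_j'$ be the span of the values of those with cutwidth at most $c_0+2kj$.

We show by induction that $S_j\subseteq S'_j+\mathcal N$. Suppose this holds for $j$. A right ideal of the semisimple algebra $\mathcal E/\mathcal N$ is generated by an idempotent. So there is $p_j\in S'_j$ with $(I-p_j)S_j\subseteq\mathcal N$. It follows that:

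$(*)$ *Inserting $p_j$ on an edge of depth at most $j$ does not change the value of a digraph.*

Indeed, cutting that edge gives a link with value $x\in S_j$, and $\operatorname{tr}x=\operatorname{tr}(p_jx)$.

Take a $(j+1)$-early link, with value $x$ and output vertex $v$. The edges entering $v$ have depth at most $j$, and none can be reached from another. Insert $p_j$ on each of them, and let $x'$ be the new value. Applying $(*)$ to one edge at a time gives $\operatorname{tr}(xy)=\operatorname{tr}(x'y)$ for all $y\in\mathcal E$. Hence $x-x'\in\mathcal N$.

Each term of $x'$ consists of $v$, of the inserted links, and of a remainder of order at most $k$. Expand the remainder by Lemma 4. The resulting links are $(j+1)$-early, because all the inputs of $v$ come from $j$-early links. Order their vertices piece after piece. At most $2k$ edges are not internal to a piece, so $x'\in S'_{j+1}$. This ends the induction.

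Every simple $\mathcal E$-module is a composition factor of the faithful module $E$. So $\mathcal E/\mathcal N$ has length at most $d$ as a right module. Hence $S_{j+1}\subseteq S_j+\mathcal N$ for some $j\le d$. For $p=p_j$, property $(*)$ then holds up to depth $j+1$.

Go through the vertices of a DAG in topological order, inserting $p$ on their outgoing edges. When a vertex is reached, its inputs come from $j$-early links, so its outgoing edges have depth at most $j+1$. Thus inserting $p$ on *all* the edges of a DAG preserves its value.

Factor $p$ through a space of dimension $\operatorname{rank}p$, and absorb the two factors into the tensors. This gives a model of rank $\operatorname{rank}p$ with the same values on DAGs. By minimality, $p$ is invertible. By the Cayley–Hamilton theorem, $I$ is a polynomial in $p$ without constant term. So $I$ is a combination of chains of early links. Such a chain is early, and has cutwidth at most $c_0+2kd+2$.

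Reversing the edges gives the same result for late links. Finally, a late link followed by an early link is both late and early. □

**Lemma 6.** *For a minimal DGWM of rank $d\ge1$, the identity $I$ is a combination of values of relays of width $O(d^5)$.*

*Proof.* Let $\Pi$ be the antisymmetrizing projector of $E^{\otimes d}$. It is a combination of permutations of $d$ wires. It has rank one, and its partial trace onto one factor is $I/d$. So, if $\tau$ exchanges the first two factors of $E\otimes E^{\otimes d}$,
$$I\otimes\Pi=d\,(I\otimes\Pi)\,\tau\,(I\otimes\Pi).\tag{1}$$

Let $Z$ be the combination of links given by Lemma 5, with cutwidths at most $c_1=O(d^4)$. Put $b=c_1+k$. Place one copy of $Z$ between two terminals. Next to it, place $b$ closed *bundles*, each made of $\Pi$ with its $d$ outputs fed back to its inputs through $d$ copies of $Z$. The total value is $(\operatorname{tr}\Pi)^bI=I$.

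Expand the $bd+1$ copies of $Z$, and consider one term. Order its vertices link after link, each link in an order of cutwidth at most $c_1$. Inside each link, call *initial* the vertices which reach the output, *final* those reached from the input, and *middle* the others. The links are early and late, so no vertex is both initial and final, and each of these two classes is acyclic.

An edge $u\to v$ between middle vertices is *backward* if $v\le u$. Each vertex lies in at most $c_1+k=b$ of the corresponding intervals $[v,u]$. So the backward edges can be distributed among the $b$ bundles in such a way that each bundle receives disjoint intervals
$$[v_1,u_1]<[v_2,u_2]<\cdots.$$

In each bundle, use (1) on these edges in turn. Up to a factor $d$, the edge $u_j\to v_j$ is replaced by the following, between two consecutive copies of $\Pi$: the first wire of the bundle enters $v_j$, and the output of $u_j$ takes its place.

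Now expand all the $\Pi$ into permutations. An edge running along a bundle starts at an initial vertex or at some $u_j$. It ends at a final vertex or at some $v_{j'}$. If it joins $u_j$ to $v_{j'}$, then $j'>j$.

One obtains a topological order by listing the initial vertices topologically, then the middle ones in the chosen order, then the final ones topologically. The input terminal enters a final vertex, and the output terminal leaves an initial one. So each term is a relay.

Finally, consider a cut of the link-after-link order. Its boundary has at most $c_1$ original edges internal to a link, and at most $2(bd+1)$ edges at the inputs and outputs of the links. It also has at most $d$ edges $u_j\to v_{j'}$ per bundle, since those crossing the cut pass through one same copy of $\Pi$. The cutwidth, and hence the width, is $O(d^5)$. □

*Proof of Proposition 5.* Replace the two models by minimal models $A,A'$ with the same values on DAGs, of ranks $m\ge m'$. If $m=0$ there is nothing to prove. Otherwise, let $e$ be the combination of relays given by Lemma 6 for $A$. Let $w=O(d^5)$ be at least their widths and at least $24kd^2$.

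A chain of these relays is a relay of width at most $w$, and closing it gives a DAG of width at most $w$. So the value $M$ of $e$ in $A'$ satisfies $\operatorname{tr}M^j=m$ for all $j\ge1$. Hence $m'=m$ and $M$ is unipotent. The combination of chains $e'=1-(1-e)^m$ therefore has value $I$ in both models.

Let $h$ be a digraph of width at most $24kd^2$, and insert $e'$ on each of its edges. This preserves both values. Each term is a DAG, because no directed path goes through a relay. Each term also has width at most $w$: assemble each relay, attach it to the tail of its edge, and then follow the hierarchy of $h$.

So $r_A(h)=r_{A'}(h)$. By Proposition 1, $A$ and $A'$ agree on all digraphs, and in particular on all DAGs. □

## 6 Conclusion

Without the simplicity assumption, prefixes of order $\Theta(d^2)$ are necessary and sufficient to express all the values of the rank-$d$ GWMs of bounded arity. On DAGs, no order is sufficient for this, but a polynomial order still determines the computed function.

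These results concern exact values. The formulas may have exponentially many terms and we do not bound their coefficients, so no sample complexity is claimed.

The width needed to identify a *single* model remains open. It lies between $\Omega(d)$ and $O(d^2)$ for GWMs, and between $\Omega(d)$ and $O(d^5)$ for DGWMs on DAGs.

## 7 Appendix: the test function

### 7.1 Proof of Lemma 1

For $d=1$ one has $\Delta=0$, and the indicator of $B$ works. Let $d\ge2$. Put $\alpha=\cos\frac\pi{4k}$, $\eta=1-\alpha$ and $s=d+1$. By concavity of the sine,
$$\eta=2\sin^2\frac{\pi}{8k}\ge\frac{2\sin^2(\pi/8)}{k^2}\ge\frac1{4k^2}.$$

Write $\gamma=P+K$, with $P$ symmetric and $K$ skew-symmetric. These matrices commute, and $K^TK=I-P^2$. The set $B$ is the set where $M=P-\alpha I$ is positive definite. Define
$$\varphi=(\det M)^s\ \text{ on }B,\qquad\varphi=0\ \text{ elsewhere}.$$
As $\det M$ vanishes on the boundary of $B$ and $s\ge3$, this function is $C^2$, and its derivatives up to order two vanish outside $B$. It remains to check the inequality on $B$.

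Let $L=\log\det M$ and $R=M^{-1}$. Primes denote derivatives along $e^{tJ}\gamma$ at $t=0$, and $J$ ranges over the $J_{ab}$. Then
$$\frac{\Delta\varphi}{\varphi}=s^2\sum_J(L')^2+s\sum_JL'',$$
where
$$M'=\tfrac12(J\gamma-\gamma^TJ),\qquad L'=\operatorname{tr}(JKR),\qquad L''=\operatorname{tr}(RM'')-\operatorname{tr}(RM'RM').$$

For any matrix $T$, one has $\sum_JJTJ=T^T-(\operatorname{tr}T)I$. Using also that $\gamma$ commutes with $R$, one obtains
$$\sum_J(L')^2=2\operatorname{tr}\big((I-P^2)R^2\big),\qquad\sum_JM''=-(d-1)P,$$
$$\sum_J\operatorname{tr}(RM'RM')=\tfrac12\big((\operatorname{tr}R)^2-(\operatorname{tr}PR)^2\big).$$

Let $x_1,\dots,x_d\in(\alpha,1]$ be the eigenvalues of $P$. Put $\rho_j=1/(x_j-\alpha)$ and $y_j=(1-x_j)\rho_j\ge0$, so that $\eta\rho_j=1+y_j$. Let $y=\sum y_j$ and $Q=\sum y_j(1+y_j)$. Since $0<x_j\le1$,
$$\sum_J(L')^2=2\sum_j(1+x_j)y_j\rho_j\ge\frac{2Q}\eta,$$
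$$-\sum_JL''=(d-1)\sum_jx_j\rho_j+\frac y2\sum_j(1+x_j)\rho_j\le\frac{(d-1+y)(d+y)}\eta.$$

As $y^2\le d\sum y_j^2$, the last numerator is at most $d(d-1)+2dQ$. Therefore
$$\eta\,\frac{\Delta\varphi}\varphi\ge2s(s-d)Q-sd(d-1)\ge-d^3.$$
Hence $\Delta\varphi\ge-4k^2d^3\varphi=-\mu\varphi$. □
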